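\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{A Staircase of Storage Capacities for Layer-by-Layer Synchronization in Associative Networks of Spiking Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A synfire chain sharpens a pulse packet as it passes from layer to layer. Ishibashi, Hamaguchi and Okada found numerically that chains embedded by Hebbian learning synchronize when the pattern rate $F$ is below $1/2$ and split when it is above. We determine what arbitrary weights can achieve. We consider noise-free integrate-and-fire neurons, $N$ per layer, that fire once per packet. Each random pattern must give unit input to its active neurons and at most $-F/(1-F)$, the balanced Hebbian value, to its silent ones. Every sufficiently narrow packet must contract at each step. We prove that the largest number of patterns is of order $N$ for $F<1/2$, of order $N^{3/5}$ at $F=1/2$, and of order $N^{1/k}$ for $F_{k-1}<F<F_k$. Here $F_1=1/2$, $F_2=(\sqrt5-1)/2$, and $F_k$ increases to $2/3$. For $F>2/3$ it is asymptotic to $\ln N/(F|\ln(1-F)|)$. The staircase comes from an exact formula for the smallest possible one-step amplification of spike-time jitter at polynomial load. If a packet may widen before it recovers, order $N$ patterns can be stored with linear stability for every $F$.
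\end{abstract}

\maketitle

\section{Introduction}

How many synfire chains can one network hold if each has to synchronize its own spikes? A synfire chain~\cite{abeles} is useful because a narrow volley of spikes, called a pulse packet, stays narrow as it travels~\cite{diesmann}. When many chains share the same neurons, the synapses of one chain act on the spike times of the others.

Ishibashi, Hamaguchi and Okada~\cite{iho1,iho2} studied this interference in a layered network with Hebbian weights. A fraction $F$ of the neurons is active in each memory pattern. A second pattern divides these neurons into two groups, called sublattices. In the calculations of ref.~\cite{iho2}, the lag between the groups shrinks for $F=0.4$, persists for $F=0.5$ and grows for $F=0.6$. The Fokker--Planck analysis there covers a bounded number of patterns, and the storage capacity was examined by simulation. This leaves open whether dense patterns fail because of the Hebb rule or for a reason that no learning rule can remove.

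Capacities have been estimated for several other specified ways of embedding chains~\cite{herrmann,aviel,trengove}. Optimization over all weights goes back to Gardner's theory for binary neurons~\cite{gardner}, and was extended to prescribed spike times in ref.~\cite{memmesheimer}. These two theories concern the existence of the desired response and put no condition on the growth of timing errors. Stable storage of random spike trains with optimized weights has been demonstrated numerically~\cite{aguettaz}. We know of no earlier result that determines the optimal capacity under a condition of synchronization.

Here we solve this problem for noise-free neurons that fire once per packet. We require that each pattern give the same input to all its active neurons, and inhibit every silent neuron at least as strongly as in the balanced Hebbian network. We also require that sufficiently narrow packets contract from each layer to the next. The weights are otherwise unrestricted. With probability tending to one as the layer size $N$ grows, the capacity is as follows.
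\begin{center}
\begin{tabular}{c|c}
pattern rate & storage capacity\\ \hline
$0<F<1/2$ & $\Theta(N)$\\
$F=1/2$ & $\Theta(N^{3/5})$\\
$1/2<F<0.6180\ldots$ & $\Theta(N^{1/2})$\\
$0.6180\ldots<F<0.6477\ldots$ & $\Theta(N^{1/3})$\\
$F_{k-1}<F<F_k$ & $\Theta(N^{1/k})$\\
$2/3<F<1$ & $(1+o(1))\ln N/(F|\ln(1-F)|)$
\end{tabular}
\end{center}
The thresholds $F_k$ solve $q+q^2+\dots+q^k=1$ with $q=(1-F)/F$. At $F=F_k$ with $k\ge2$, and at $F=2/3$, we obtain only bounds. The three pattern rates used in ref.~\cite{iho2} lie in three different regimes. We also show that order $N$ dense patterns can be stored with linear stability if a packet is allowed to widen temporarily.

Section~\ref{sec:model} defines the network, and \S\ref{sec:method} derives an inequality valid for all weights. Section~\ref{sec:result} contains the theorems. We compute the optimal amplification of jitter in \S\ref{sec:poly}, and treat $F=1/2$ in \S\ref{sec:half} and $F>2/3$ in \S\ref{sec:log}. The capacity follows in \S\ref{sec:cap}, and \S\ref{sec:transient} deals with temporary widening. Section~\ref{sec:summary} discusses the results and their limits.

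\section{Layered Associative Network}\label{sec:model}

Consider two consecutive layers of $N$ neurons. The $\mu$th memory pattern is $\xi^\mu\in\{0,1\}^N$ on the first layer and $\eta^\mu\in\{0,1\}^N$ on the second, for $\mu=1,\dots,p$. All entries are independent and equal to $1$ with a fixed probability $F\in(0,1)$. We write $A_\mu$ and $B_\mu$ for the supports of $\xi^\mu$ and $\eta^\mu$. The vectors $\xi_j,\eta_i\in\{0,1\}^p$ list the patterns in which a given neuron is active. Throughout, $q=(1-F)/F$.

Let $J_{ij}$ be the weight from neuron $j$ to neuron $i$. If the presynaptic neurons fire at times $t_j$, the membrane potential, measured from rest, obeys
\begin{equation}
\frac{dv_i}{dt}=-\frac{v_i}{\tau}+\beta\sum_jJ_{ij}\,\alpha(t-t_j),
\end{equation}
where $\alpha(t)$ is the usual alpha function. Neuron $i$ fires when $v_i$ first reaches $V_{\rm th}>0$ and is refractory for the rest of the packet. Before it fires, $v_i(t)=\sum_jJ_{ij}v_*(t-t_j)$, where $v_*\ge0$ is the response to one spike of unit weight. This function is bounded, uniformly continuous and $C^1$. We assume that it first reaches $V_{\rm th}$ at a time $t_*$ with $v_*'(t_*)>0$.

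We say that $J$ \emph{stores the patterns with contrast} $c>0$ if, for all $\mu$,
\begin{equation}\label{eq:store}
(J\xi^\mu)_i=1\quad(i\in B_\mu),\qquad (J\xi^\mu)_i\le1-c\quad(i\notin B_\mu).
\end{equation}
The equality makes the response to a synchronous packet synchronous, with the same delay for all patterns. We assume $(1-c)\max v_*<V_{\rm th}$, which is automatic for $c\ge1$. In the Hebbian network of ref.~\cite{iho2}, the input tends to $(\eta_i^\mu-F)/(1-F)$ as $N\to\infty$ at fixed $p$, so excitation and inhibition cancel over the layer. We therefore call $c=1/(1-F)$ the \emph{balanced contrast}.

The following linearization is of a standard kind~\cite{timme,aguettaz}.

\begin{lemma}\label{lem:lin}
Let $J$ satisfy (\ref{eq:store}), and let the neurons of $A_\mu$ fire at times $t_j$ close enough to $0$. Then exactly the neurons of $B_\mu$ fire, at times
\[
t_i'=t_*+\sum_{j\in A_\mu}J_{ij}t_j+o(\max_j|t_j|).
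\]
\end{lemma}

\begin{proof}
As the $t_j$ tend to $0$, $v_i$ tends uniformly to $(J\xi^\mu)_iv_*$. Hence the silent neurons stay below threshold, and the first crossing time of an active neuron tends to $t_*$. Apply the implicit function theorem to $\sum_jJ_{ij}v_*(t_i'-t_j)=V_{\rm th}$, using $\sum_{j\in A_\mu}J_{ij}=1$.
\end{proof}

As in ref.~\cite{diesmann}, the width of a packet is the standard deviation of its spike times. Let $D_\mu={\rm diag}(\xi^\mu)$. Let $P_\mu$ and $Q_\mu$ be the orthogonal projections onto the vectors of zero sum supported on $A_\mu$ and on $B_\mu$, respectively. By (\ref{eq:store}), $Q_\mu JP_\mu=Q_\mu JD_\mu$. By Lemma~\ref{lem:lin}, the largest ratio of output width to input width, in the limit of narrow packets, is the \emph{gain}
\begin{equation}
g(J)=\max_\mu\sqrt{|A_\mu|/|B_\mu|}\;\|Q_\mu JD_\mu\|.
\end{equation}
If $g(J)<1$, every sufficiently narrow packet contracts. If $g(J)>1$, some arbitrarily narrow packets widen.

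For example, take the Hebbian network with $p=2$. The two active sublattices are coupled by the matrix
\[
\begin{pmatrix}2F&1-2F\\[2pt] \frac{F(1-2F)}{1-F}&\frac{2F^2-2F+1}{1-F}\end{pmatrix}
\]
found in ref.~\cite{iho2}. Its eigenvalues are $1$ and $F/(1-F)$. The second is the factor that multiplies a small lag at each step.

Let $g_*(p)$ be the infimum of $g(J)$ over all real matrices satisfying (\ref{eq:store}), with $g_*(p)=\infty$ if there are none. Patterns are added one at a time, so $g_*$ is nondecreasing. The \emph{storage capacity} is
\begin{equation}
p_c=\max\{p:\ g_*(p)<1\}.
\end{equation}

\section{Trace-Norm Method}\label{sec:method}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The entrywise product is $\circ$, and $O(\cdot)$ for matrices refers to the operator norm. Constants $C$ may depend on $F$, $c$ and a fixed degree $k$. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$.

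Put $G=\max_\mu\|Q_\mu JD_\mu\|$. For $p\le N$, Hoeffding's inequality shows that w.h.p.\ all $|A_\mu|/N$ and $|B_\mu|/N$ equal $F+O(\sqrt{\ln N/N})$. Hence $g(J)=G\,(1+O(\sqrt{\ln N/N}))$ for every $J$, and it suffices to estimate $G$.

\subsection{An Inequality for Arbitrary Weights}

Let $d_j=\sum_\mu\xi_j^\mu$, $d_i'=\sum_\mu\eta_i^\mu$ and $n_{ij}=\eta_i\cdot\xi_j$. The synapse $(i,j)$ joins two active neurons in $n_{ij}$ patterns. If $n_{ij}\ge1$, it cannot be used to inhibit neuron $i$ in one pattern without affecting its spike time in another. The next lemma adds up this effect.

\begin{lemma}\label{lem:sum}
Let $R$ be a set of postsynaptic neurons and let $\kappa>0$. Suppose that $n_{ij}\ge1$ for all $i\in R$ and all $j$, and that $|B_\mu\cap B_\nu\cap R|\ge\kappa N$ for all $\mu,\nu$. Define
\[
F_\mu=\frac{|B_\mu\cap R|}{|R|},\qquad f_j=\sum_\mu F_\mu\xi_j^\mu,\qquad Y_{ij}=1-\frac{f_j}{n_{ij}}\quad(i\in R).
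\]
Let $Y_\mu$ be the submatrix of $Y$ on $(B_\mu\cap R)\times A_\mu$. Then every $J$ satisfying (\ref{eq:store}) obeys
\begin{equation}\label{eq:sum}
c|R|\sum_\mu F_\mu(1-F_\mu)\le G\Big(\sum_\mu\|Y_\mu\|_1+p\sqrt{2/\kappa}\,\|Y\|_2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Delete the rows outside $R$, which does not increase $G$. For $j\in A_\mu$, let $m_{\mu j}$ be the mean of $J_{ij}$ over $i\in B_\mu$. The matrix $T_\mu=(J_{ij}-m_{\mu j})$ on $B_\mu\times A_\mu$ has norm at most $G$. Let $w_j$ be the mean of $m_{\mu j}$ over the $d_j$ patterns that contain $j$.

By (\ref{eq:store}) and $\sum_i(\eta_i^\mu-F_\mu)=0$, the left side of (\ref{eq:sum}) is at most
\begin{align*}
\sum_{\mu,i}(\eta_i^\mu-F_\mu)(J\xi^\mu)_i&=\sum_{i,j}(n_{ij}-f_j)(J_{ij}-w_j)=\sum_{i,j}n_{ij}Y_{ij}(J_{ij}-w_j)\\
&=\sum_\mu\langle Y_\mu,T_\mu\rangle+\sum_\mu\sum_{j\in A_\mu}(m_{\mu j}-w_j)\sum_{i\in B_\mu}Y_{ij}.
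\end{align*}
The first sum is at most $G\sum_\mu\|Y_\mu\|_1$.

On $A_\mu\cap A_\nu$, the vector $(m_{\mu j}-m_{\nu j})_j$ is the average of the rows of $T_\nu-T_\mu$ over $B_\mu\cap B_\nu$. Its norm is therefore at most $2G/\sqrt{\kappa N}$, and
\[
\sum_jd_j\sum_{\mu:\,j\in A_\mu}(m_{\mu j}-w_j)^2=\frac12\sum_{\mu,\nu}\sum_{j\in A_\mu\cap A_\nu}(m_{\mu j}-m_{\nu j})^2\le\frac{2p^2G^2}{\kappa N}.
\]
We also have $|\sum_{i\in B_\mu}Y_{ij}|^2\le N\sum_iY_{ij}^2$. The Cauchy--Schwarz inequality, first in $\mu$ and then in $j$, bounds the second sum by $Gp\sqrt{2/\kappa}\,\|Y\|_2$.
\end{proof}

To estimate trace norms we use the factorization norm $\|M\|_\times$, often denoted $\gamma_2$~\cite{lee}. It is the minimum of $\max_i\|a_i\|\max_j\|b_j\|$ over all representations $M_{ij}=a_i\cdot b_j$. It dominates every entry and satisfies $\|M\circ M'\|_\times\le\|M\|_\times\|M'\|_\times$. Every $m\times m'$ submatrix of $M$ has trace norm at most $\sqrt{mm'}\,\|M\|_\times$.

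Put $Z_{ij}=n_{ij}/f_j-1$, so that $Y_{ij}=Z_{ij}/(1+Z_{ij})$. We have
\[
f_jZ_{ij}=\sum_\mu(\eta_i^\mu-F_\mu)(\xi_j^\mu-F)+F\sum_\mu(\eta_i^\mu-F_\mu).
\]
Suppose that all $F_\mu$ are within a small $\delta$ of $F$. Restrict to rows and columns for which $d_i'/p$ and $d_j/p$ are also within $\delta$ of $F$. The first sum is then an inner product of two vectors of squared length $p(F(1-F)+O(\delta))$. The second term is $O(\delta p)$ and does not depend on $j$. Since $f_j=p(F^2+O(\delta))$, on these rows and columns
\begin{equation}\label{eq:Z}
\|Z\|_\times\le q+C\delta.
\end{equation}

\subsection{Sampling Estimates}

We use the following known facts. In (S1)--(S3), $v_1,\dots,v_M$ are independent copies of a vector $v\in\mathbb R^n$ with $n\le M$, and ${\rm err}=\|M^{-1}\sum_jv_jv_j^T-\E vv^T\|$.

\begin{itemize}
\item[(S0)] A polynomial $f$ of degree $d$ in independent Bernoulli($F$) variables satisfies $(\E|f|^r)^{1/r}\le(Cr)^{d/2}(\E f^2)^{1/2}$ for $r\ge2$~\cite{odonnell}. For bounded $d$ it follows that $|f|\le(\ln N)^C(\E f^2)^{1/2}$ except with probability $N^{-20}$.

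\item[(S1)] If the projections of $v$ on unit vectors are uniformly subgaussian, then ${\rm err}\le C\sqrt{n/M}$ except with probability $2e^{-n}$~\cite{vershynin}.

\item[(S2)] Suppose that $\E vv^T=I$, that these projections have uniformly bounded sixth moments, and that $M\ge2n$. Then ${\rm err}\le C(\sqrt{n/M}+\max_j\|v_j\|^2/M)$ except with probability $1/n$. This is Corollary~2 of ref.~\cite{tikhomirov}, applied after multiplying $v$ by a random sign to center it.

\item[(S3)] Suppose that the coordinates of $v$ are polynomials of bounded degree as in (S0), that $\E vv^T\preceq CI$, and that $N/2\le M\le N$. Then ${\rm err}\le(\ln N)^C\sqrt{n/N}$ except with probability $N^{-10}$. Indeed, (S0) allows us to truncate at $\|v\|^2\le n(\ln N)^C$, which changes $\E vv^T$ by $O(N^{-8})$. The matrix Bernstein inequality~\cite{tropp} then applies.

\item[(S4)] Let $\Omega$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$, with $\E\Omega=mI$. Then $\frac m2I\preceq\Omega\preceq2mI$ except with probability $2Ne^{-m/8L}$~\cite{tropp}.
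\end{itemize}

\section{Result}\label{sec:result}

\subsection{Optimal Gain at Polynomial Load}\label{sec:poly}

For $k\ge1$ define
\begin{equation}
\gamma_k=\frac{c(1-F)}{q+q^2+\dots+q^k}=\frac{cF}{1+q+\dots+q^{k-1}}.
\end{equation}

\begin{theorem}\label{thm:gain}
Fix $F\in(0,1)$, $c>0$, $k\ge1$ and $\varepsilon>0$. There is $a>0$ such that w.h.p.
\[
g_*\big(\lfloor aN^{1/k}\rfloor\big)\le\gamma_k+\varepsilon,\qquad g_*\big(\lceil a^{-1}N^{1/(k+1)}\rceil\big)\ge\gamma_k-\varepsilon.
\]
In particular, $g_*(p)\to\gamma_k$ in probability whenever $N^{1/(k+1)}\ll p\ll N^{1/k}$.
\end{theorem}

At the balanced contrast, $\gamma_1=F/(1-F)$. Thus for $p\gg\sqrt N$ no choice of weights improves asymptotically on the factor that the Hebbian network already has with two patterns.

\subsubsection{Construction of the Weights}

Let $p=\lfloor aN^{1/k}\rfloor$ with $a$ small, and put $\rho=\sqrt{p^k/N}$. On $\{0,1\}^p$ with the Bernoulli($F$) measure, the functions
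\[
\chi_S(\xi)=\prod_{\mu\in S}\frac{\xi^\mu-F}{\sqrt{F(1-F)}},\qquad S\subset\{1,\dots,p\},
\]
form an orthonormal basis. Let $V$ be the span of those with $|S|\le k$. The span of those with $|S\setminus\{\mu\}|\le k$ contains both $V$ and $\xi^\mu V$.

W.h.p., for every $\mu$ and on both layers, the empirical Gram matrix of this larger family is $I+O(\rho)$. For $k=1$ this follows from (S1). For $k\ge2$ it follows from (S0) and (S2), because the basis functions are bounded and their number is of order $p^k\gg p$.

Define $\Phi,\Phi':V\to\mathbb R^N$ by $(\Phi f)_j=f(\xi_j)/\sqrt N$ and $(\Phi'f)_i=f(\eta_i)/\sqrt N$. Let $\Lambda\chi_S=\lambda_{|S|}\chi_S$, where
\[
F\lambda_0=1-c(1-F),\qquad\lambda_m=(-1)^{m-1}c\,\frac{1+q+\dots+q^{k-m}}{1+q+\dots+q^{k-1}}\quad(1\le m\le k),
\]
and $\lambda_m=0$ for $m>k$. We take
\begin{equation}
J^{(k)}=\Phi'\Lambda(\Phi^T\Phi)^{-1}\Phi^T.
\end{equation}
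For $k=1$ this is a form of the projection rule~\cite{personnaz}. Since $\lambda_1=c$,
\[
(J^{(k)}\xi^\mu)_i=F\lambda_0+c(\eta_i^\mu-F)=1-c(1-\eta_i^\mu),
\]
so (\ref{eq:store}) holds exactly.

Fix $\mu$. On functions, let $\mathcal D$ be multiplication by $\xi^\mu$. Let $\mathcal Q$ be $\mathcal D$ minus the orthogonal projection onto the function $\xi^\mu$. By the Gram estimate, $\Phi^T\Phi=I+O(\rho)$, and $\Phi^TD_\mu\Phi$ and $\Phi'^TQ_\mu\Phi'$ are within $O(\rho)$ of the compressions of $\mathcal D$ and $\mathcal Q$ to $V$. For $H,K\succeq0$, the quantity
\[
\|H^{1/2}MK^{1/2}\|^2=\|H^{1/2}MKM^TH^{1/2}\|=\|K^{1/2}M^THMK^{1/2}\|
\]
is Lipschitz in each of $H$, $M$ and $K$ on bounded sets. Hence
\[
\|Q_\mu J^{(k)}D_\mu\|^2=\|\mathcal Q\Lambda\mathcal D\|^2+O(\rho).
\]

The range of $\mathcal D$ has the orthonormal basis $\sqrt F\chi_S+\sqrt{1-F}\chi_{S\cup\{\mu\}}$, $\mu\notin S$. The range of $\mathcal Q$ is spanned by the members with $S\ne\emptyset$. In this basis $\mathcal D\Lambda\mathcal D$ is diagonal, with entries
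\begin{equation}\label{eq:modes}
F\lambda_m+(1-F)\lambda_{m+1},\qquad m=|S|.
\end{equation}
These equal $\pm\gamma_k$ for $1\le m\le k$ and vanish for $m>k$. Therefore $G=\gamma_k+O(\rho)$, which proves the first inequality of Theorem~\ref{thm:gain}.

Equation (\ref{eq:modes}) shows the mechanism. A splitting of the packet by $m$ other patterns can be damped with weights of degree $m+1$, but these weights drive the splittings by $m+1$ patterns. There are about $p^m$ splittings of degree $m$, and $N$ neurons can control them separately only while $p^m\lesssim N$. A similar hierarchy of degrees is known in kernel regression~\cite{ghorbani}.

\subsubsection{Lower Bound for All Weights}

Let $p=\lceil a^{-1}N^{1/(k+1)}\rceil$. We apply Lemma~\ref{lem:sum} with $R$ the whole layer and $\kappa=F^2/2$. By Hoeffding's inequality, w.h.p.\ its hypotheses hold, all $|F_\mu-F|\le p^{-1/2}$, and uniformly
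\[
d_i'/p\to F,\qquad d_j/p\to F,\qquad n_{ij}/p\to F^2.
\]
Hence $\|Z\|_\times\le q+o(1)$ by (\ref{eq:Z}). Also $\max|Z_{ij}|=o(1)$, so $\|Y\|_2=o(N)$. Expand
\[
Y=\sum_{m=1}^k(-1)^{m-1}Z^{\circ m}+Y^{\rm rem},\qquad|Y^{\rm rem}_{ij}|\le2|Z_{ij}|^{k+1}.
\]

Put $z_{ij}=p^{-1/2}\sum_\mu(\eta_i^\mu-F)\xi_j^\mu$. Then $|Z_{ij}|\le Cp^{-1/2}(1+|z_{ij}|)$. The $z_{ij}$ have bounded moments of every order, and two of them are independent unless they share a row or a column. Chebyshev's inequality gives $\sum_{i,j}(1+|z_{ij}|)^{2k+2}\le CN^2$ w.h.p. Consequently
\[
\|Y^{\rm rem}\|_1\le\sqrt N\,\|Y^{\rm rem}\|_2\le CN^{3/2}p^{-(k+1)/2}\le CaN,
\]
with $C$ independent of $a<1$. Passing to a submatrix does not increase the trace norm. Thus, for every $\mu$,
\[
\|Y_\mu\|_1\le N\big(F(q+\dots+q^k)+Ca+o(1)\big).
\]
Now (\ref{eq:sum}) reads
\[
cF(1-F)-o(1)\le G\big(F(q+\dots+q^k)+Ca+o(1)\big).
\]
Taking $a$ small completes the proof of Theorem~\ref{thm:gain}. \qed

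This argument used only the \emph{mean} input to the silent neurons. In particular, the lower bound holds with $c=1/(1-F)$ whenever each pattern gives unit input to its active neurons and a nonpositive total input to the layer.

\subsection{The Pattern Rate $F=1/2$}\label{sec:half}

At $F=1/2$ and balanced contrast we have $\gamma_1=1$, so corrections decide the capacity. Sampling fluctuations raise the gain by order $\sqrt{p/N}$. Partial control of the splittings of degree two lowers it by order $N/p^2$. The two are comparable at $p\asymp N^{3/5}$.

\begin{theorem}\label{thm:half}
Let $F=1/2$ and $c=2$. There are constants $0<b_1<b_2$ such that w.h.p.
\[
g_*(\lfloor b_1N^{3/5}\rfloor)<1<g_*(\lfloor b_2N^{3/5}\rfloor).
\]
\end{theorem}

Let $p=\lfloor bN^{3/5}\rfloor$ and $\rho=\sqrt{p/N}$. Then $\rho\sim b^{1/2}N^{-1/5}$ and $N/p^2\sim b^{-2}N^{-1/5}$. In this subsection $\delta$ denotes any quantity of the form $(\ln N)^C/\sqrt p$, so $\delta=o(N^{-1/5})$. Constants do not depend on $b$. All estimates hold w.h.p., simultaneously for all neurons and patterns.

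Let $X$ and $X'$ be the $N\times p$ matrices with entries $2\xi_j^\mu-1$ and $2\eta_i^\mu-1$. Their rows are $x_j,x_i'$ and their columns are $x^\mu,x'^\mu$. Put $\Delta_\mu={\rm diag}(x^\mu)$, so that $D_\mu=(I+\Delta_\mu)/2$. By (S1), for each $\mu$ and on both layers,
\begin{equation}\label{eq:gram}
\text{the vectors }\one,\ x^\mu,\ x^\nu,\ x^\mu\circ x^\nu\ (\nu\ne\mu)\text{ have Gram matrix }N(I+O(\rho)).
\end{equation}

For a set $S$ of patterns, put
\[
\Omega_S=\sum_{\mu\in S}\Delta_\mu\Big(\sum_{\nu\notin S}x^\nu x^{\nu T}\Big)\Delta_\mu.
\]
Let $p/3\le|S|\le2p/3$ and condition on the columns outside $S$. By (S1) the inner matrix has norm at most $CN$, and its diagonal entries are $p-|S|$. So (S4) gives
\begin{equation}\label{eq:omega}
(p^2/9)I\preceq\Omega_S\preceq(p^2/2)I\quad\text{except with probability }e^{-N^{1/6}}.
\end{equation}

\subsubsection{Lower Bound for All Weights}

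Let $J$ satisfy (\ref{eq:store}). Subtract from each column its mean, and call the result $\tilde J$, with rows $w_i$. Then $Q_\mu\tilde J=Q_\mu J$. Put $U=\tilde JX$, with rows $u_i=X^Tw_i$, and
\[
y=\frac{\|U\|_2}{2\sqrt{Np}},\qquad z=\frac{\langle X',U\rangle}{2Np},\qquad\text{so that }y\ge|z|.
\]

\emph{Step 1: storage forces $z$ to be large.} Let $\tilde X$ be $X'$ with its row and column means removed. Its entries are within $\delta$ of those of $X'$. Put $H_{i\mu}=(J\xi^\mu)_i-1$. Then $U_{i\mu}-2H_{i\mu}$ is a function of $i$ plus a function of $\mu$, so $\langle\tilde X,U\rangle=2\langle\tilde X,H\rangle$.

The entries of $H$ vanish where $\eta_i^\mu=1$ and are at most $-2$ elsewhere. Hence $\langle\tilde X,U\rangle\ge2Np(1-\delta)$, and
\begin{equation}\label{eq:z}
z\ge1-\delta-\delta y.
\end{equation}

\emph{Step 2: choice of perturbations.} By (\ref{eq:gram}), there is a constant $\kappa>0$ such that
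\[
W_\mu^0=\frac{\kappa}{\sqrt{Np}}\sum_lx_l'^\mu\,x_l'x_l'^T
\]
has norm at most $1/2$. Let $W_\mu$ be $W_\mu^0$ with row and column $\mu$ set to zero, and let $M_\mu=I+W_\mu$. These matrices depend only on $X'$. By the definition of $G$,
\begin{equation}\label{eq:test}
G^2\sum_\mu\|D_\mu XM_\mu^{1/2}\|_2^2\ \ge\ \sum_\mu\|Q_\mu\tilde JD_\mu XM_\mu^{1/2}\|_2^2.
\end{equation}
We have $|{\rm tr}\,W_\mu|\le C\sqrt{p\ln N}$ and $\|W_\mu\|_2^2\le p/4$. So (S0) gives $|x_j^TW_\mu x_j|\le\delta p$, and the left side of (\ref{eq:test}) is at most $G^2(1+\delta)Np^2/2$.

The mean of $w_i$ over $B_\mu$ is $\tilde J^Tx'^\mu/(2|B_\mu|)$, and $\|X\|,\|X'\|\le C\sqrt N$. Omitting the centering in $Q_\mu$ therefore changes the right side of (\ref{eq:test}) by at most $C\|X'^T\tilde J\|_2^2\le CN\|\tilde J\|_2^2$.

Let $S_i=\{\mu:\eta_i^\mu=1\}$, so that $|S_i|/p$ is within $\delta$ of $1/2$. Since $2X^TD_\mu w_i=u_i+X^T\Delta_\mu w_i$, four times the uncentered contribution of row $i$ is
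\begin{equation}\label{eq:row}
u_i^T\Big(\sum_{\mu\in S_i}M_\mu\Big)u_i+2u_i^TL_iw_i+\sum_{\mu\in S_i}\|M_\mu^{1/2}X^T\Delta_\mu w_i\|^2,
\end{equation}
where $L_i=\sum_{\mu\in S_i}M_\mu X^T\Delta_\mu$.

\emph{Step 3: the three terms.} In $\sum_{\mu\in S_i}W_\mu^0$, the term $l=i$ is $\kappa\rho|S_i|\,x_i'x_i'^T/p$. Given $x_i'$, the other terms are independent and have mean zero. Apply (S3) to the vector $(x_l',\ p^{-1/2}(\sum_{\mu\in S_i}x_l'^\mu)x_l')$. Its off-diagonal block shows that these terms sum to a matrix of norm at most $\delta p$.

Column $\mu$ of $W_\mu^0$ is $\kappa(Np)^{-1/2}\sum_lx_l'$, which does not depend on $\mu$ and has norm at most $1/2$. So replacing $W_\mu^0$ by $W_\mu$ changes the sum by at most $\sqrt p+1$. Thus
\[
\sum_{\mu\in S_i}M_\mu\succeq\frac p2(1-\delta)\Big(I+\frac{\kappa\rho}{p}\,x_i'x_i'^T\Big).
\]

Given $X'$, the columns $\sum_{\mu\in S_i}x_j^\mu M_\mu x_j$ of $L_i$ are independent. The projection of a column on a unit vector $a$ is $x_j^TAx_j$, where row $\mu$ of $A$ is $(M_\mu a)^T$ for $\mu\in S_i$ and zero otherwise. Here $\|A\|_2^2\le9p/4$ and $|{\rm tr}\,A|=|\sum_{\mu\in S_i}a_\mu|\le\sqrt p$. The second moment of the projection is at most $({\rm tr}\,A)^2+2\|A\|_2^2\le6p$. By (S3), $\|L_i\|^2\le7Np$.

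The last term of (\ref{eq:row}) is at least $\frac12w_i^T\Omega_{S_i}w_i\ge p^2\|w_i\|^2/18$, by (\ref{eq:omega}).

\emph{Step 4: conclusion.} Since $N=o(p^2)$, the centering error is absorbed by replacing $p^2/18$ with $p^2/20$. Next use
\[
2\sqrt{7Np}\,\|u_i\|\|w_i\|\le\frac{p^2}{20}\|w_i\|^2+\frac{140N}{p}\|u_i\|^2,\qquad\sum_i\frac{(x_i'\cdot u_i)^2}{p}\ge4Npz^2.
\]
Then (\ref{eq:test}) becomes
\[
(1+\delta)G^2\ge(1-\delta-280N/p^2)\,y^2+(1-\delta)\kappa\rho z^2.
\]
If $y\ge2$, then $G^2\ge3$. Otherwise (\ref{eq:z}) gives $y\ge z\ge1-\delta$. In both cases
\[
G^2\ge1+\kappa\rho-280N/p^2-\delta.
\]
For large $b$ the right side exceeds $1$ by a positive multiple of $N^{-1/5}$. This proves $g_*>1$.

\subsubsection{Construction of the Weights}

Let $\phi(x)=(x^\mu x^\nu)_{\mu<\nu}$ for $x\in\{\pm1\}^p$. Let $\Theta$ and $\Theta'$ have rows $\phi(x_j)$ and $\phi(x_i')$. Let $\Pi$ be the orthogonal projection onto the span of $\one,x^1,\dots,x^p$. We take
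\[
J=J^{(1)}-\lambda K,\qquad K=N^{-1}\Theta'\Theta^T(I-\Pi),\qquad\lambda=\kappa'N/p^2,
\]
with a small constant $\kappa'>0$. Since $K\xi^\mu=0$, this matrix satisfies (\ref{eq:store}).

\emph{Step 1: the norm of $K$.} The matrix $\Theta\Theta^T$ is twice the average of $\Omega_S$ over all subsets $S$, and always $\|\Omega_S\|\le Np^2$. By Markov's inequality, the bounds in (\ref{eq:omega}) hold w.h.p.\ for all but a fraction $N^{-2}$ of the subsets. Hence $(p^2/9)I\preceq\Theta\Theta^T\preceq2p^2I$.

Given $X$, the vectors $v_i=(\Theta\Theta^T)^{-1/2}\Theta\phi(x_i')$ are independent, have second moment matrix $I$, and are polynomials of degree two. Moreover,
\[
\|v_i\|^2\le9p^{-2}\sum_j(\phi(x_j)\cdot\phi(x_i'))^2.
\]
Given $x_i'$, the sum is a polynomial in $X$ with mean at most $Np^2/2$ and standard deviation $O(p^2\sqrt N)$. So (S0) gives $\|v_i\|^2\le9N$. Add $N$ further independent copies and apply (S2) with $M=2N$. We obtain $\|\sum_iv_iv_i^T\|\le CN$, and therefore
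\[
\|K\|\le Cp/\sqrt N.
\]

\emph{Step 2: the action of $K$ on the slowest modes.} Fix $\mu$. Let $X_\mu$ and $X_\mu'$ be $X$ and $X'$ without column $\mu$, and put
\[
E=\sqrt{2/N}\,D_\mu X_\mu,\qquad E'=\sqrt{2/N}\,{\rm diag}(\eta^\mu)X_\mu'.
\]
By (\ref{eq:gram}), these are within $O(\rho)$ of isometries $\hat E$ and $\hat E'$, and $J^{(1)}=2X'X^T/N+O(\rho)$. Since $Q_\mu x'^\mu=0$,
\begin{equation}\label{eq:reduce}
\|Q_\mu JD_\mu\|\le\|\hat E'\hat E^T-\lambda K\|+C\rho.
\end{equation}

Put $\Gamma=N^{-1/2}\Theta^T(I-\Pi)E$, so that $\|\Gamma\|\le Cp/\sqrt N$. Let $\Gamma_\mu$ consist of its rows indexed by the pairs $\{\mu,\nu\}$. Since $E=(X_\mu+\Delta_\mu X_\mu)/\sqrt{2N}$ and $(I-\Pi)X_\mu=0$, eq.~(\ref{eq:gram}) gives
\[
\Gamma_\mu=\frac{1}{\sqrt2N}(\Delta_\mu X_\mu)^T(I-\Pi)\Delta_\mu X_\mu=\frac{I}{\sqrt2}+O(\rho).
\]
Let $\bar x_i'$ be $x_i'$ without coordinate $\mu$. Then
\[
E'^TKE=\frac{\sqrt2}{N}\sum_i\eta_i^\mu\,\bar x_i'\,\big(\Gamma^T\phi(x_i')\big)^T.
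\]
Given $X$, this is a sum of independent terms, and its mean is $\Gamma_\mu/\sqrt2$. Apply (S3) to the vector $(\eta_i^\mu\bar x_i',\ \Gamma^T\phi(x_i')/\|\Gamma\|)$. The deviation from the mean is at most $(\ln N)^C\rho\|\Gamma\|=o(1)$, because $p^{3/2}/N=O(N^{-1/10})$. For the same reason $\rho\|K\|=o(1)$. Hence
\[
\hat E'^TK\hat E=\tfrac12I+o(1).
\]

\emph{Step 3: conclusion.} Write $\hat E'\hat E^T-\lambda K$ in block form, using the ranges of $\hat E$ and $\hat E'$ and their orthogonal complements. The leading block has norm at most $1-\lambda/3$. The other three have norm at most $s=\lambda\|K\|$, where $s^2\le C\kappa'\lambda=o(1)$. The whole matrix therefore has norm at most
\[
\left\|\begin{pmatrix}1-\lambda/3&s\\s&s\end{pmatrix}\right\|\le1-\lambda/3+2s^2\le1-\lambda/6
\]
if $\kappa'$ is small. By (\ref{eq:reduce}), $G\le1-\kappa'N/(6p^2)+C\rho$. For small $b$ this is below $1$ by a positive multiple of $N^{-1/5}$. Theorem~\ref{thm:half} follows. \qed

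\subsection{Pattern Rates above $2/3$}\label{sec:log}

For $F>1/2$, $\gamma_k$ decreases to $c(2F-1)$ as $k\to\infty$. We now show that for $F>2/3$ this value can be beaten only at logarithmic load. At such loads a typical neuron has synapses that never join two active neurons. They can supply inhibition without affecting any spike time, much as unused synapses carry the information in the Willshaw model~\cite{willshaw}. Put
\[
p_0=\frac{\ln N}{F\,|\ln(1-F)|}.
\]

\begin{theorem}\label{thm:log}
Fix $F>2/3$, $c>0$ and $\varepsilon\in(0,1)$. Then w.h.p.
\[
g_*(\lfloor(1-\varepsilon)p_0\rfloor)\le\varepsilon,\qquad g_*(\lceil(1+\varepsilon)p_0\rceil)\ge c(2F-1)-\varepsilon.
\]
\end{theorem}

In this subsection $\delta>0$ is a small constant depending on $F$, $c$ and $\varepsilon$.

\subsubsection{Construction of the Weights}

Let $p=\lfloor(1-\varepsilon)p_0\rfloor$. By Hoeffding's inequality, w.h.p.\ the Gram matrix of the $\xi^\mu$ is at least $\frac12NF(1-F)I$. So there are vectors $\psi^\mu$ with $\psi^\mu\cdot\xi^\nu=\delta_{\mu\nu}$ and $\|\psi^\mu\|\le C/\sqrt N$. Put $w=\sum_\mu\psi^\mu$.

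If $d_i'\le(F+\delta)p$, set $J_{ij}=w_j-c$ when $n_{ij}=0$, and $J_{ij}=w_j$ otherwise. This row gives input $1$ in the patterns with $\eta_i^\mu=1$. In a pattern with $\eta_i^\mu=0$ it gives at most $1-c$, provided that some $j\in A_\mu$ has $n_{ij}=0$. For small $\delta$ this fails with probability at most
\[
\exp\big(-NF(1-F)^{(F+\delta)p}\big)\le\exp(-FN^{\varepsilon/2}),
\]
so w.h.p.\ it fails for no pair $(i,\mu)$.

W.h.p.\ at most $Ne^{-\delta^2p}$ rows remain. For these, take row $i$ to be $w-c\sum_\mu(1-\eta_i^\mu)\psi^\mu$. Then (\ref{eq:store}) holds. The common row $w$ is annihilated by $Q_\mu$, and synapses with $n_{ij}=0$ lie in no block $B_\mu\times A_\mu$. Only the remaining rows contribute to $G$. Their Frobenius norm gives $G\le Cpe^{-\delta^2p/2}\to0$.

\subsubsection{Lower Bound for All Weights}

Let $p=\lceil(1+\varepsilon)p_0\rceil$. Let $R$ consist of the neurons $i$ with $|d_i'/p-F|\le\delta$ and $n_{ij}\ge1$ for all $j$. For small $\delta$,
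\[
{\rm Prob}(i\notin R)\le2e^{-2\delta^2p}+N(1-F)^{(F-\delta)p}\to0.
\]
So w.h.p.\ $|R|=N-o(N)$, all $F_\mu=F+o(1)$, and Lemma~\ref{lem:sum} applies with $\kappa=F^2/2$.

Call column $j$ regular if $|d_j/p-F|\le\delta$. Since $q<1$, eq.~(\ref{eq:Z}) and the geometric series give $\|Y\|_\times\le q/(1-q)+C\delta$ on the regular columns. The entries there are bounded and tend to zero in probability. Their Frobenius norm is therefore $o(N)$ w.h.p.

We claim that the irregular columns of $Y$ have trace norm $o(N)$ w.h.p. For $t\in[0,1]$ consider
\[
H_t=\begin{pmatrix}1-F&\sqrt{F(1-F)}\\\sqrt{F(1-F)}&Ft\end{pmatrix}.
\]
Its trace and determinant give
\[
\|H_t\|_1^2=1+F(1-t)\big[F(1-t)-2(2F-1)\big]\le1-F(3F-2)(1-t).
\]
Diagonalizing $H_t$ yields a representation $t^{ab}=f_t(a)\cdot g_t(b)$ for $a,b\in\{0,1\}$, with $\|f_t(a)\|^2=\|g_t(a)\|^2=h_t(a)$. Here $h_t(0)$ and $h_t(1)$ are the diagonal entries of $|H_t|$ divided by $1-F$ and $F$. Thus $h_t$ is continuous in $t$, $h_1\equiv1$, and the Bernoulli mean of $h_t$ is $\|H_t\|_1\le1$.

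Tensor products over the $p$ patterns factorize $t^{n_{ij}}$. The trace norm of a product is at most the product of the Frobenius norms. So the matrix $(t^{n_{ij}})$, restricted to irregular columns, has expected trace norm at most
\[
N\min\Big\{\|H_t\|_1^p,\ \sqrt2\,e^{-\delta^2p}(\max_ah_t(a))^{p/2}\Big\}\le2Ne^{-\kappa''p},
\]
with $\kappa''>0$ independent of $t$. Here the second bound is used for $t$ near $1$, and the first elsewhere.

For $i\in R$ we have $1/n_{ij}=\int_0^1t^{n_{ij}-1}dt$. The part $t<1/N$ has entries at most $1/N$, and hence trace norm at most $\sqrt N$. On the irregular columns, the rest has expected trace norm at most $2Ne^{-\kappa''p}\ln N$. Multiplying the columns by $f_j\le p$ costs a factor $p$, which still leaves $o(N)$. The constant term of $Y$ also contributes $o(N)$, because there are $o(N)$ irregular columns. This proves the claim.

Equation (\ref{eq:sum}) now gives
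\[
cF(1-F)-o(1)\le G\Big(\frac{Fq}{1-q}+C\delta+o(1)\Big).
\]
Since $(1-F)(1-q)/q=2F-1$, Theorem~\ref{thm:log} follows. \qed

\subsection{Storage Capacity}\label{sec:cap}

Let $F_0=0$, and for $k\ge1$ let $F_k$ be the pattern rate at which $q+q^2+\dots+q^k=1$. Then $F_1=1/2$, $F_2=(\sqrt5-1)/2$, and $F_k$ increases to $2/3$.

\begin{theorem}\label{thm:cap}
Let $c=1/(1-F)$. There is a constant $C$, depending only on $F$, such that the following hold w.h.p.
\begin{itemize}
\item[(i)] If $F_{k-1}<F<F_k$, then $C^{-1}N^{1/k}\le p_c\le CN^{1/k}$.
\item[(ii)] If $F=1/2$, then $C^{-1}N^{3/5}\le p_c\le CN^{3/5}$.
\item[(iii)] If $F>2/3$, then $p_c=(1+o(1))\ln N/(F|\ln(1-F)|)$.
\end{itemize}
\end{theorem}

\begin{proof}
At this contrast $\gamma_k=1/(q+\dots+q^k)$, which is below $1$ exactly when $F<F_k$. In case (i), Theorem~\ref{thm:gain} with $\gamma_k<1$ gives the lower bound. For $k\ge2$, the same theorem with $\gamma_{k-1}>1$ gives the upper bound.

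For $k=1$, note that (\ref{eq:store}) requires all $\xi^\mu$ with $\eta_1^\mu=1$ to lie in one affine hyperplane. A Bernoulli vector lies in a given proper affine subspace with probability at most $\max(F,1-F)$. So when $p\ge CN$ with $C$ large, these vectors w.h.p.\ span $\mathbb R^N$ affinely, and no $J$ satisfies (\ref{eq:store}).

Part (ii) is Theorem~\ref{thm:half}. Part (iii) follows from Theorem~\ref{thm:log}, because $(2F-1)/(1-F)>1$ for $F>2/3$.
\end{proof}

The matrix $J^{(1)}$ satisfies (\ref{eq:store}) with order $N$ patterns for every $F$. The loss of capacity for $F\ge1/2$ is therefore due entirely to spike timing.

\subsection{Recovery after Temporary Widening}\label{sec:transient}

A packet that widens in one step may still contract later. The next theorem shows that weights can be designed to use this possibility.

\begin{theorem}\label{thm:two}
Fix $F\in(0,1)$, $c>0$ and $\varepsilon>0$. There is $a>0$ with the following property. Let $p=\lfloor aN\rfloor$, and take at most $e^p$ layers with independent patterns. W.h.p.\ there are weights that satisfy (\ref{eq:store}) between all consecutive layers, have gain at most $C(F,c)$, and are such that the linearized dynamics over any two consecutive steps multiplies the width of a packet of any stored pattern by at most $\varepsilon$.
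\end{theorem}

\begin{proof}
Put $\rho=\sqrt{p/N}$. On a layer with patterns $\xi^\nu$, draw vectors $\zeta^\nu$ of independent uniform signs. Define
\[
y^\nu=(\one-\xi^\nu)\circ\zeta^\nu,\qquad h^\nu=2(\xi^\nu-F\one)-y^\nu.
\]
For each $\mu$, apply (S1) to the vector formed at neuron $j$ by $1$, the $\xi_j^\nu-F$, the $y_j^\nu$, and their products with $\xi_j^\mu$. Its dimension is $4p+2$, so w.h.p.\ the estimate holds for all patterns and layers.

It follows that there are vectors $\psi^\nu$ with $\psi^\nu\cdot\xi^{\nu'}=\delta_{\nu\nu'}$ and $\psi^\nu\cdot h^{\nu'}=\psi^\nu\cdot\one=0$, whose matrix $\Psi$ is within $O(\rho/\sqrt N)$ of the matrix $\Psi_0$ with columns
\[
\psi_0^\nu=\frac1N\Big(\frac{\xi^\nu-F\one}{F(1-F)}+\frac{2y^\nu}{1-F}\Big).
\]
Let $H$ have columns $h^\nu$. Then $\|H\|\le C\sqrt N$ and $\|\Psi\|\le C/\sqrt N$.

Conditionally on $\xi_j^\mu=1$, the variables $(\psi_0^\nu)_j$ and $h_j^{\nu'}$ are uncorrelated for all $\nu,\nu'$. For $\nu\ne\nu'$ they are independent, for $\nu=\nu'=\mu$ they are constant, and for $\nu=\nu'\ne\mu$ their covariance is $(2-2)/N=0$. The sampling estimate therefore gives
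\[
\|\Psi^TP_\mu H\|\le C\rho.
\]

Let primes refer to the next layer. Choose $w$ with $w\cdot\xi^\mu=1-2c(1-F)$ for all $\mu$, and set $J=\one w^T+cH'\Psi^T$. Then
\[
(J\xi^\mu)_i=1-c(1-\eta_i^\mu)(2+\zeta_i'^\mu),
\]
so (\ref{eq:store}) holds. One step acts on centered spike times as $cQ_\mu H'\Psi^TP_\mu$, which has bounded norm. The product of two steps contains the factor $\Psi'^TQ_\mu H'$ of the middle layer, and so has norm at most $C\rho$. Take $a$ small.
\end{proof}

Thus dense patterns can propagate with linear stability at extensive load. At the balanced contrast, however, Theorem~\ref{thm:gain} shows that any given step of such a network w.h.p.\ amplifies some jitter by at least $F/(1-F)-o(1)$. Transient amplification in stable networks is familiar in rate models~\cite{murphy}. Here it is forced by the storage of dense patterns.

\section{Summary and Discussion}\label{sec:summary}

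We determined how many random patterns a layered network of noise-free spiking neurons can store, with the inputs prescribed in (\ref{eq:store}), while contracting narrow packets at every step. At the balanced contrast, the boundary $F=1/2$ observed in ref.~\cite{iho2} is a property of all weight matrices. Below it the capacity is extensive. At $F=1/2$ it is of order $N^{3/5}$. Above it the capacity descends through infinitely many power laws, and it is logarithmic for $F>2/3$.

Theorem~\ref{thm:gain} also identifies the role of inhibition. For $\sqrt N\ll p\ll N$ the optimal gain is $cF$. A network that separates its silent neurons more strongly from its active ones must synchronize more slowly. At such loads, dense patterns can contract at every step only if the contrast is at most about $1/F$, or equivalently if the silent neurons are inhibited no more strongly than about $-(1-F)/F$.

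The recovery in Theorem~\ref{thm:two} is not available with symmetric weights. Suppose that two layers are joined by $J$ and $J^T$, and that $J^T$ also returns each pattern synchronously, with a transversal threshold crossing. The return input must equal $|B_\mu|/|A_\mu|$. The linearized round trip is then $(|A_\mu|/|B_\mu|)P_\mu J^TQ_\mu JP_\mu$, whose largest eigenvalue, maximized over $\mu$, is $g(J)^2$. For such networks the upper bounds of Theorem~\ref{thm:cap} are bounds for linear stability itself.

Several questions remain. At $F=F_k$ with $k\ge2$, Theorem~\ref{thm:gain} only places $p_c$ between constant multiples of $N^{1/(k+1)}$ and $N^{1/k}$. At $F=2/3$ it only gives $p_c\le N^{o(1)}$. The constants in the power laws are not determined. Our statements concern narrow packets, and give no bound on the basin of attraction that is uniform in $N$. Membrane noise and sign constraints on the synapses are not treated. It would also be interesting to know whether a local learning rule can reach the optimal gain.

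\end{document}
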